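# A Conditional Independence Test for Discretized Time Series without the Gaussian Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

When continuous variables are recorded only as ordered categories, tests for their conditional independence (CI) rely on a latent Gaussian model. With independent samples, this assumption cannot be relaxed even to linearity. We show that it can be removed when the variables are followed over time. Suppose the latent variables form a stationary vector autoregression, or more generally a linear state-space process, whose innovations have an unknown light-tailed density. Only one bit is observed per variable and time step. Under mild regularity conditions and a generic condition on the eigenvalues, the bits determine the entire law of the latent process, up to the location and scale of each variable. They therefore determine every latent CI relationship. The proof uses bridge equations that do not involve the innovation law. For autoregressions in a compact nonparametric class, we obtain a consistent CI test with finite-sample level. Latent partial correlations, lag coefficients and all moments can be estimated at rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$.

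## 1 Introduction

Conditional independence (CI) is the basic query of graphical modelling and constraint-based causal discovery. In many studies the variables in the query are continuous, but the records are ordinal. Mood is reported on a five-point scale, creditworthiness as a rating, and a sensor reading as an alarm. Conditioning on such a record differs from conditioning on the underlying variable, so ordinary CI tests answer the wrong question.

Sun et al. (2025a) addressed this with the discretization-aware CI test (DCT). DCT binarizes each variable and solves a *bridge equation* that converts a cell probability into a latent covariance. Its successor uses all the cells (Sun et al., 2025b). Similar equations underlie the analysis of discretized time series, from the arcsine law (Van Vleck and Middleton, 1966) to high-dimensional latent autoregressions (Düker et al., 2023). These equations are all computed from the Gaussian density. (*Related work is discussed in App. C.*)

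Sun et al. (2025a) name Gaussianity as a major limitation of their test. It is especially costly for causal discovery, where non-Gaussianity is what orients the edges of a linear model. The assumption also looks unavoidable, since a finite contingency table cannot determine an unknown density.

In this paper we show that serial dependence removes the obstacle. A bit observed far in the future responds almost linearly to the present latent value, whatever the noise law. Combining this response with the present bit gives access to the square of the latent value, then to its cube, and so on. Our contributions are as follows.

- **Identifiability.** One bit per variable determines the whole latent law, with no parametric assumption on the innovations (Thm. 3.4). No continuous measurement, observed input or known threshold is needed, and hidden state variables are allowed.
- **A test with nearly parametric accuracy.** We give a latent CI test that is valid at every sample size. We obtain estimation and detection rates $n^{-1/2+\epsilon}$, uniformly over a nonparametric class of innovation laws (Thm. 3.6). The exponent $1/2$ could not be improved even with undiscretized Gaussian data.
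- **Causal discovery.** For generic coefficients, the bits identify all lagged and instantaneous edges of a non-Gaussian structural autoregression, including their directions (Cor. 4.1).

## 2 Problem Setting and Need for Serial Dependence

**Problem setting.** The latent process is the stationary solution of

$$Z_t=AZ_{t-1}+\xi_t\in\mathbb R^m,\qquad X_t=WZ_t\in\mathbb R^p, \tag{1}$$

where the $\xi_t$ are i.i.d. Their mean and the dependence among their coordinates are arbitrary. Each $X_{t,j}$ passes through an unknown increasing function and is cut into categories, in the same way at all times. Merging the categories into two groups gives

$$S_{t,j}=\mathbf 1\{X_{t,j}>h_j\}$$

with an unknown threshold $h_j$. We use only these bits. A *model* $M$ consists of $A$, $W$, $h$ and the law of $\xi_0$.

**Definition 2.1 (Regular model).** A model is *regular* if the following hold.

- **(R1)** The eigenvalues $\lambda_1,\dots,\lambda_m$ of $A$ satisfy $0<|\lambda_k|<1$.
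- **(R2)** $\mathbb Ee^{\tau|\xi_0|}<\infty$ for some $\tau>0$, and $\sum_{i=0}^{\ell-1}A^i\xi_{-i}$ has a density for some $\ell$.
- **(R3)** Each row of $W$ is nonzero, and the density $\pi_j$ of $X_{0,j}$ satisfies $\pi_j(h_j)>0$.
- **(R4)** No part of the state is invisible. That is, $Wv\ne0$ for every eigenvector $v$ of $A$, and $\mathbb E[u^\top Z_0\mid S_0,S_{-1},\dots]$ is nonconstant for every $u\in\mathbb R^m\setminus\{0\}$.

The innovation density need not be smooth. By Lem. B.1, (R1) and (R2) already force $Z_0$ to have a smooth density $\pi$, so (R3) is meaningful.

**Definition 2.2 (Nonresonance).** The matrix $A$, or the model, is *nonresonant* if the products $\lambda^\alpha=\prod_k\lambda_k^{\alpha_k}$, for $\alpha\in\mathbb N_0^m$, are all distinct.

The main example is the vector autoregression (VAR)

$$X_t=A_1X_{t-1}+\dots+A_qX_{t-q}+\eta_t. \tag{2}$$

Here $Z_t=(X_t,\dots,X_{t-q+1})$, $\xi_t=(\eta_t,0,\dots,0)$, and $A$ is the companion matrix. The next lemma, proved in App. B.1, shows that both definitions are mild in this case.

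**Lemma 2.3.**

*(a) Consider a stable VAR with $\det A_q\neq0$ whose innovation has a density and an exponential moment. It is regular if $\pi_j(h_j)>0$ for all $j$ and every value of $(S_1,\dots,S_q)$ has positive probability. Both conditions hold, for all thresholds, when the innovation density is positive.*

*(b) Set any chosen off-diagonal entries of $A_1,\dots,A_q$ to zero. Then $A$ is nonresonant for Lebesgue-almost every value of the remaining entries.*

The bits do not change when a variable and its threshold undergo the same increasing affine map. The most we can hope to recover is therefore the law of the *normalized process*

$$\bar X_{t,j}=\pi_j(h_j)\,(X_{t,j}-h_j).$$

It has the same CI relationships and partial correlations as $X$. Each of its coordinates has density $1$ at $0$.

**Why is serial dependence needed?** Independent samples correspond to $A=0$. In that case linearity cannot replace Gaussianity, as the following observation shows. The proof is in App. B.2.

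**Theorem 2.4.** *Let $X_1=X_2+E_1$ and $X_3=2X_2+E_3$, where $X_2,E_1,E_3$ are independent and $E_1,E_3$ are standard normal. Thus $X_1\perp\!\!\!\perp X_3\mid X_2$. There is a smooth positive density for $X_2$, with Gaussian tails, for which the signs of $(X_1,X_2,X_3)$ have the same law as the signs of a Gaussian vector that violates this CI relationship.*

Any test that is consistent against that Gaussian vector has Type I error tending to one at this linear model. So the robustness to non-Gaussian noise seen in the simulations of Sun et al. (2025a) cannot hold in general.

## 3 A CI Test without the Gaussian Assumption

**Notation.** We use multi-index notation, with $e_k$ the $k$-th unit multi-index. Polynomials may have complex coefficients. Let $x_j$ be the affine function with $\bar X_{t,j}=x_j(Z_t)$, and let $Kg(z)=\mathbb Eg(Az+\xi_0)$ be the transition operator. Fix $r<1$ larger than the spectral radius of every model under discussion. Constants $C$ may change from line to line, but never depend on $t$ or $n$. App. A lists the main symbols.

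We proceed in three steps. We first derive **bridge equations** that do not involve the innovation law. We then solve them recursively to obtain **identifiability**. Finally, we show that the recursion is **almost Lipschitz**, which gives the test and its rate.

### 3.1 Recovering Latent Moments Through Observations

**Intuition.** Take a scalar autoregression with coefficient $\lambda$. Changing $\bar X_0$ by $y$ changes $\bar X_t$ by $\lambda^ty$. Since the density at the threshold is $1$, the probability that $S_t=1$ changes by about $\lambda^ty$. For any function $G$ of finitely many bits up to time $0$, we should therefore have

$$\lambda^{-t}\operatorname{Cov}(G,S_t)\longrightarrow\operatorname{Cov}(G,\bar X_0).$$

The noise law drops out because the derivative of a step is a point mass at the threshold. Multiplying $\bar X_0$ by the observed bit $S_0$ gives the ramp $\max(\bar X_0,0)$, whose *second* derivative is the same point mass. Repeating the argument with the ramp reaches $\bar X_0^2$, and so on.

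#### 3.1.1 Observable operations

A *word* is a sequence $w=(s_1,\dots,s_L)$ with $s_i\in\{0,1\}^p$ and length $|w|=L\ge1$. For $g\in L^1(\pi)$ define a function $[g]$ on words by

$$[g](w)=\mathbb E\big[g(Z_0)\,\mathbf 1\{(S_{1-L},\dots,S_0)=w\}\big].$$

In particular $b:=[1]$ is the law of the observed bits. Put $R=2^{p+1}$. For a function $u$ on words, define

$$\|u\|=\sum_wR^{-|w|}|u(w)|,\qquad (Tu)(w)=\sum_{s\in\{0,1\}^p}u(ws),\qquad(\Pi_ju)(w)=s_{L,j}\,u(w).$$

The operators $T$ and $\Pi_j$ do not depend on the model, and $\|T\|\le R$, $\|\Pi_j\|\le1$. By stationarity and the Markov property,

$$T[g]=[Kg],\qquad \Pi_j[g]=[\mathbf 1\{x_j>0\}g],\qquad \sum_{|w|=1}[g](w)=\mathbb Eg(Z_0),\qquad\|[g]\|\le\mathbb E|g(Z_0)|. \tag{3}$$

#### 3.1.2 Bridge equations

For $g$ of polynomial growth, the function $\Psi_g(y)=\mathbb Eg(Z_0+y)$ is smooth and satisfies

$$\Psi_{Kg}(y)=\Psi_g(Ay). \tag{4}$$

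On polynomials, $Q\mapsto\Psi_Q$ is the identity plus a map that lowers the degree, so it is invertible. Let $P_Ng$ be the polynomial of degree at most $N$ for which $\Psi_{P_Ng}$ is the order-$N$ Taylor polynomial of $\Psi_g$ at $0$.

**Lemma 3.1 (Long-lag expansion).** *In a regular model, let $g=\mathbf 1\{x_j>0\}Q$ with $Q$ a polynomial. For every $N$,*

$$\|T^t[g-P_Ng]\|\le Cr^{(N+1)t}\qquad\text{for all }t\ge0.$$

The proof is in App. B.3. Now suppose that $A$ has distinct eigenvalues, with eigenvectors $v_k\in\mathbb C^m$. Write $z=\sum_k\zeta_k(z)v_k$ and $D_k=v_k\cdot\nabla$. The *Appell polynomials* $B_\alpha$ are defined by $\Psi_{B_\alpha}=\zeta^\alpha/\alpha!$, with $B_\alpha=0$ if $\alpha$ has a negative entry. The definition and (4) give

$$KB_\alpha=\lambda^\alpha B_\alpha,\qquad D_kB_\alpha=B_{\alpha-e_k},\qquad \mathbb EB_\alpha(Z_0)=\mathbf 1\{\alpha=0\},\qquad P_Ng=\sum_{|\alpha|\le N}a_\alpha(g)B_\alpha. \tag{5}$$

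Here $a_\alpha(g)=D^\alpha\Psi_g(0)=\langle D^\alpha g,\pi\rangle$, where $g$ is differentiated as a tempered distribution. The unknowns to be recovered are the eigenvalues and

$$b_\alpha=[B_\alpha],\qquad c_{jk}=D_kx_j,\qquad\kappa_{j,\gamma}=\mathbb E[\bar X_{0,j}B_\gamma(Z_0)].$$

**Lemma 3.2 (Bridge equation).** *Let $N\ge\max(1,|\alpha|)$, and suppose the numbers $\lambda^\beta$ with $|\beta|\le N$ are distinct. Define*

$$F_\alpha^{N,t}=(\lambda^\alpha)^{-t}\,T^t\prod_{|\beta|\le N,\ \beta\ne\alpha}\frac{T-\lambda^\beta}{\lambda^\alpha-\lambda^\beta}.$$

*Then, for $g$ as in Lem. 3.1,*

$$\big\|F_\alpha^{N,t}[g]-a_\alpha(g)\,b_\alpha\big\|\le C\big(r^{N+1}/|\lambda^\alpha|\big)^t. \tag{6}$$

Indeed, (3) and (5) give $F^{N,t}_\alpha[P_Ng]=a_\alpha(g)b_\alpha$, and Lem. 3.1 bounds the remainder.

For large $N$, the right side of (6) tends to zero as $t\to\infty$. So $[g]$ and the eigenvalues determine the product $a_\alpha(g)b_\alpha$. The difficulty is that $a_\alpha(g)$ usually depends on unknown derivatives of $\pi$, and may vanish. The next lemma, proved in App. B.4, supplies functions $g$ for which it is explicit. Write $c_j^\nu=\prod_kc_{jk}^{\nu_k}$.

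**Lemma 3.3 (Threshold identities).**

*(i) For all $j$ and $\beta$,*

$$x_jB_\beta=\sum_k(\beta_k+1)c_{jk}B_{\beta+e_k}+\sum_{\gamma\le\beta}\kappa_{j,\gamma}B_{\beta-\gamma}. \tag{7}$$

*(ii) Let $\nu\ne0$ and $\beta$ have disjoint supports, and put $l=|\nu|-1$. Then*

$$a_{\nu+\beta}\big(\mathbf 1\{x_j>0\}x_j^lB_\beta\big)=l!\,c_j^\nu\Big(1+\sum_{0\ne\gamma\le\beta}\binom\beta\gamma c_j^\gamma\,\big\langle\delta^{(|\gamma|)}(x_j)B_\gamma,\pi\big\rangle\Big), \tag{8}$$

*where $\delta$ is the Dirac mass. In particular, this equals $l!\,c_j^\nu$ if $c_{jk}=0$ for all $k$ in the support of $\beta$.*

*(iii) For $Q=x_jB_\beta-\kappa_{j,\beta}$,*

$$a_{e_k}\big(\mathbf 1\{x_j>0\}Q\big)=\mathbb E[S_{0,j}\,D_kQ(Z_0)]-c_{jk}\,\kappa_{j,\beta}. \tag{9}$$

### 3.2 Identifiability of the Latent Law

Identity (8) produces the $b_\alpha$ of the next degree. Identity (9) then produces the $\kappa_{j,\beta}$ that (7) needs for the following round. Alternating between them gives our main result, proved in App. B.5.

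**Theorem 3.4 (One bit per variable determines the latent law).** *Let $M$ be regular and nonresonant. Let $M'$ be a regular model that is nonresonant or has state dimension at most that of $M$. If their bit processes have the same law, then so do their normalized latent processes:*

$$(S_t)_{t\in\mathbb Z}\overset d=(S'_t)_{t\in\mathbb Z}\quad\Longrightarrow\quad(\bar X_t)_{t\in\mathbb Z}\overset d=(\bar X'_t)_{t\in\mathbb Z}.$$

*In particular, $X$ and $X'$ satisfy the same CI relationships, within and across time steps.*

For a VAR with a positive innovation density, the genericity condition involves only the lag matrices. No threshold, and no such density with an exponential moment, is exceptional. A scalar first-order autoregression with $0<|\lambda|<1$ is always nonresonant.

### 3.3 Conditional Independence Test

For inference we consider VAR models (2) with fixed $p$ and $q$. A *compact class* $\mathcal K$ is a set of regular VAR models with two properties:

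- it is compact for the Euclidean topology on $(A,h)$ and the $L^1$ topology on the innovation density;
- $\sup_{\mathcal K}\mathbb Ee^{\tau|\eta_0|}<\infty$ for some $\tau>0$.

For example, let $(A,h)$ range over a compact set on which (R1) holds. Allow all $L$-Lipschitz densities lying between a fixed positive function and $Le^{-|z|/L}$. This class is compact by the Arzelà–Ascoli theorem. A compact class may contain resonant models.

The following stability result is proved in App. B.7.

**Theorem 3.5 (Almost Lipschitz stability).** *Let $M_i,M_i'\in\mathcal K$. Suppose that $M_i$ converges to a nonresonant model and that $\Delta_i=\|b(M_i)-b(M_i')\|\to0$. Then, for every $\epsilon\in(0,1)$:*

*(a) the lag matrices of the two normalized processes differ by $O(\Delta_i^{1-\epsilon})$;*

*(b) if all $M_i$ have the same lag matrices, then each mixed moment of the two normalized processes differs by $O(\Delta_i^{1-\epsilon})$.*

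The reason is that $F_\alpha^{N,t}$ amplifies errors at an exponential rate that does not depend on $N$. Its bias, by contrast, decays at an exponential rate that improves without limit as $N$ grows.

**The test.** A *null set* is a nonempty closed set $\mathcal K_0\subset\mathcal K$ defined by a property of the law of $\bar X$. By Lem. B.2, every hypothesis

$$H_0:\ X_I\perp\!\!\!\perp X_J\mid X_V$$

defines such a closed set, where $I,J,V$ are finite disjoint sets of (time, variable) pairs. So do the vanishing of a partial correlation and Gaussianity itself.

Given $S_1,\dots,S_n$, let $\hat b(w)$ be the number of occurrences of $w$ divided by $n$. Lem. B.2 provides a constant $C_0$ with $\sup_{\mathcal K}\mathbb E\|\hat b-b\|\le C_0n^{-1/2}$. At significance level $\alpha_0$, the test rejects when

$$\mathcal T_n:=\sqrt n\,\min_{M'\in\mathcal K_0}\|\hat b-b(M')\|>C_0/\alpha_0.$$

For estimation, let $\hat M$ be a measurable minimizer of $\|\hat b-b(M')\|$ over $\mathcal K$. A *moment functional* $\theta$ is a locally Lipschitz function, possibly vector valued, of finitely many mixed moments of $\bar X$. Examples are partial correlations, normalized lag coefficients and standardized cumulants.

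**Theorem 3.6 (CI test and estimation rate).** *Let $\epsilon\in(0,1/2)$.*

1. *For every $n$ and every $M\in\mathcal K_0$, the test rejects with probability at most $\alpha_0$.*
2. *At every nonresonant $M\in\mathcal K\setminus\mathcal K_0$, its power tends to one.*
3. *Let $A$ be nonresonant, and let $\mathcal K_A$ consist of the models in $\mathcal K$ with companion matrix $A$. For every moment functional $\theta$,*
$$\sup_{M\in\mathcal K_A}\mathbb E_M|\theta(\hat M)-\theta(M)|\le Cn^{-1/2+\epsilon}.$$
*The power tends to one uniformly over those $M\in\mathcal K_A$ with $\operatorname{dist}(\theta(M),\theta(\mathcal K_0))\ge n^{-1/2+\epsilon}$.*
4. *Let $\mathcal K_0$ be the hypothesis $(A_s)_{jk}=0$. The power tends to one along every sequence $M_n\in\mathcal K$ that converges to a nonresonant model and has $|(A_s)_{jk}|\ge n^{-1/2+\epsilon}$.*

The proof is in App. B.8. Neither the test nor the estimator is given $A$. The hypothesis in part 4 says that $X_{t,j}\perp\!\!\!\perp X_{t-s,k}$ given the other entries of $X_{t-1},\dots,X_{t-q}$.

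## 4 Application in Causal Discovery

Consider the structural autoregression of Hyvärinen et al. (2010),

$$X_t=\Gamma_0X_t+\Gamma_1X_{t-1}+\dots+\Gamma_qX_{t-q}+U_t. \tag{10}$$

We assume that the graph of $\Gamma_0$ is acyclic, that $\det\Gamma_q\ne0$, and that the process is stable. The coordinates of the i.i.d. disturbances $U_t$ are independent and non-Gaussian, with positive densities and exponential moments. The *causal graph* is the support of $(\Gamma_0,\dots,\Gamma_q)$.

**Corollary 4.1.** *Fix a causal graph that contains the self-edges at lags $1,\dots,q$. For almost all coefficients on this graph, the following holds for every choice of disturbance laws and thresholds. Any model (10) of order $q$ with the same law of bits has the same causal graph, with the same edge signs.*

The proof is in App. B.9. Under a latent Gaussian model the instantaneous graph is determined only up to an equivalence class, even without discretization. The non-Gaussian information that resolves this ambiguity survives one-bit observation.

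## 5 Conclusion

With independent samples, a distributional assumption does essential work in latent CI testing. With serially dependent samples, generic linear dynamics can do that work instead. One bit per variable then determines the latent law, and latent moments can be estimated at almost the parametric rate. Gaussianity becomes a hypothesis that the discretized data can test.

# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $Z_t,\ X_t,\ S_t$ | State, latent variables, observed bits |
| $\bar X_{t,j}=x_j(Z_t)$ | Latent variable with threshold $0$ and density $1$ there |
| $\pi,\ K$ | Stationary density and transition operator of the state |
| $[g],\ b=[1]$ | Expectations of $g(Z_0)$ on words; law of the bits |
| $T,\ \Pi_j$ | Summing out the last symbol; multiplying by its $j$-th bit |
| $\lambda_k,\ D_k,\ c_{jk}$ | Eigenvalue, derivative along its eigenvector, loading $D_kx_j$ |
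| $B_\alpha,\ a_\alpha(g),\ b_\alpha$ | Appell polynomial, its coefficient in $g$, and $[B_\alpha]$ |
| $\kappa_{j,\gamma}$ | $\mathbb E[\bar X_{0,j}B_\gamma(Z_0)]$ |

## B Proofs and Derivations

### B.1 Proof of Lem. 2.3

(a) Since $\det A=\pm\det A_q$, (R1) holds. The vector $\sum_{i<q}A^i\xi_{-i}$ is the image of $(\eta_0,\dots,\eta_{1-q})$ under a block triangular matrix with identity diagonal blocks. This gives (R2), and (R3) holds by hypothesis. An eigenvector of $A$ has the form $(y,\lambda^{-1}y,\dots,\lambda^{1-q}y)$ with $y\neq0$, and $W$ maps it to $y$.

For the rest of (R4), fix $u\neq0$ and put $Y=Z_0-(h,\dots,h)$. We have $u^\top Y>0$ when the signs of $Y$ agree with those of $u$ on the support of $u$. We have $u^\top Y<0$ when they are all opposite. Up to null sets, both events are determined by $S_0,\dots,S_{1-q}$, and both have positive probability. Hence the conditional mean of $u^\top Y$ is nonconstant.

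Suppose now that the innovation density is positive. Then $(X_1,\dots,X_q)$ has a positive density given $Z_0$, so all patterns occur. Also $X_{0,j}=\eta_{0,j}+V$, where $V$ is independent of $\eta_0$ and has a density. If $f$ is the density of $\eta_{0,j}$, then $\pi_j$ dominates the function $x\mapsto\mathbb E\min\{f(x-V),1\}$. This function is continuous and strictly positive.

(b) For $\alpha\ne\beta$, take the product of $\lambda^\alpha-\lambda^\beta$ over all orderings of the eigenvalues. It is a symmetric polynomial in the eigenvalues, hence a polynomial in the free entries. Choose diagonal lag matrices for which the $pq$ eigenvalues are reciprocals of distinct primes. The polynomial is nonzero there, so its zero set has measure zero. There are only countably many pairs $(\alpha,\beta)$. ∎

### B.2 Proof of Thm. 2.4

For each of the eight sign patterns $s$, let $u_s(z)$ be its probability given $X_2=z$. Let $\Phi$ be the standard normal distribution function. On each half-line, four of the $u_s$ vanish, and the other four span the same space as

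$$1,\quad\Phi(z),\quad\Phi(2z),\quad\Phi(z)\Phi(2z).$$

These functions are analytic, so a linear relation on a half-line extends to $\mathbb R$. As $z\to-\infty$, their logarithms are $-kz^2/2+o(z^2)$ with $k=0,1,4,5$. So there is no such relation.

It follows that $\psi\mapsto(\int\psi u_s)_s$ maps $C_c^\infty(\mathbb R)$ onto $\mathbb R^8$. Fix a linear right inverse. Start from the model with standard normal $X_2$, and give $(E_1,E_3)$ a small nonzero correlation. This yields a Gaussian vector that violates the CI relationship. It changes the table of sign probabilities by a small vector whose entries sum to zero.

Let $\psi$ be the preimage of this vector. Since $\sum_su_s=1$, we have $\int\psi=0$. For a small enough correlation, $\Phi'+\psi$ is a positive density. Using it for $X_2$, with independent $E_1$ and $E_3$, reproduces the changed table. ∎

### B.3 Proof of Lem. 3.1

Let $Y_t=\sum_{0\le i<t}A^i\xi_{-i}$, so that $Y_\infty=Z_0$. Let $G$ be an independent standard normal vector. Note that $\|A^t\|\le Cr^t$.

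**Lemma B.1.** *Assume (R1) and (R2), and fix $\rho\in(0,1)$. The vectors $Y_t+\rho^tG$, for $0\le t\le\infty$, have densities $\pi^{(t)}$ that form a bounded subset of the Schwartz space.*

*Proof.* It suffices to prove this for their characteristic functions. By the Riemann–Lebesgue lemma,

$$\omega(s)=\sup_{|y|\ge s}|\mathbb Ee^{iy\cdot Y_\ell}|\longrightarrow0\qquad(s\to\infty).$$

For finite $t$, split $Y_t$ into independent blocks distributed as $A^{i\ell}Y_\ell$, for $0\le i<\lfloor t/\ell\rfloor$, and one shorter block. For each $d$, the sum of the $L^d$ norms of the blocks is bounded uniformly in $t$. In particular, each derivative of the characteristic function of $Y_t$ is uniformly bounded.

First let $1\le|y|\le\rho^{-2t}$. Then $t\ge\log|y|/(2\log(1/\rho))$. Also $|(A^\top)^iy|\ge\|A^{-1}\|^{-i}|y|$. Hence, for a constant $c>0$, at least $c\log|y|-1$ blocks have a characteristic function of modulus at most $\omega(|y|^{1/2})$ at $y$.

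In Leibniz's formula for a derivative of order $d$, each term differentiates at most $d$ factors. Summed over all terms, the differentiated factors contribute at most the $d$-th power of the sum of the $L^d$ norms. So the order-$d$ derivatives of the characteristic function of $Y_t$ are bounded by

$$C\,\omega(|y|^{1/2})^{\max(0,\ c\log|y|-1-d)}.$$

This decays faster than any power of $|y|$.

Each derivative of the Gaussian factor $e^{-\rho^{2t}|y|^2/2}$ is bounded by $Ce^{-\rho^{2t}|y|^2/4}$. In the remaining range $|y|>\rho^{-2t}$, this is at most $Ce^{-|y|/4}$. Combining the bounds proves the claim for finite $t$. The case $t=\infty$ follows because $Y_t\to Z_0$ in every $L^d$. ∎

We now prove Lem. 3.1. By (4), $P_N$ commutes with $K$. It also fixes polynomials of degree at most $N$. Put $\Omega=\sum_{|\alpha|\le N}|\partial^\alpha\pi|$, a rapidly decreasing function. The coefficients of $P_Nf$ are fixed linear combinations of the integrals $\int f\,\partial^\alpha\pi$ with $|\alpha|\le N$. Thus every $f$ of polynomial growth satisfies

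$$\|(I-P_N)f\|_{L^1(\pi)}\le C\int|f|\,\Omega. \tag{11}$$

Set $\rho=r^{N+1}$ and $g_t(z)=\mathbb Eg(z+\rho^tG)$. We have

$$|g(z+y)-g(z)|\le|Q(z+y)-Q(z)|+|Q(z)|\,\mathbf 1\{|x_j(z)|\le C|y|\}.$$

The integral of $|Q|\Omega$ over this slab is $O(|y|)$. Hence $\int|g-g_t|\,\Omega\le C\rho^t$. Since $K$ is a contraction on $L^1(\pi)$, (11) gives

$$\|K^t(I-P_N)(g-g_t)\|_{L^1(\pi)}\le C\rho^t.$$

Next, $K^tg_t(z)=H_t(A^tz)$, where $H_t(y)=\int g(u+y)\pi^{(t)}(u)\,du$. By Lem. B.1, the derivatives of $H_t$ of order $N+1$ are bounded by $C(1+|y|)^{\deg Q}$, uniformly in $t$. By Taylor's theorem, $K^tg_t$ is a polynomial of degree at most $N$ plus a remainder bounded by $C\rho^t(1+|z|)^{N+1+\deg Q}$. The operator $I-P_N$ removes the polynomial, so (11) gives

$$\|K^t(I-P_N)g_t\|_{L^1(\pi)}=\|(I-P_N)K^tg_t\|_{L^1(\pi)}\le C\rho^t.$$

Adding the two bounds and applying (3) proves the lemma. ∎

**Uniformity.** On a compact class, the bounds on $\|A^t\|/r^t$, on $\|A^{-1}\|$ and on the moments are uniform. So is the convergence $\omega\to0$, because the Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$. Hence the constants in Lems. B.1 and 3.1 are uniform over a compact class, and over polynomials $Q$ with bounded degree and coefficients.

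### B.4 Proof of Lem. 3.3

(i) By Leibniz's formula and (5),

$$D^\alpha(x_jB_\beta)=x_jB_{\beta-\alpha}+\sum_k\alpha_kc_{jk}B_{\beta-\alpha+e_k}.$$

Its expectation is $\kappa_{j,\beta-\alpha}$ if $\alpha\le\beta$. It is $(\beta_k+1)c_{jk}$ if $\alpha=\beta+e_k$, and zero otherwise. By (5), these are the coefficients of $x_jB_\beta$ in the Appell basis.

(ii) For $k$ in the support of $\nu$ we have $D_kB_\beta=0$. The derivative of order $l+1$ of $\mathbf 1\{x>0\}x^l$ is $l!\,\delta(x)$. Therefore

$$D^\nu\big(\mathbf 1\{x_j>0\}x_j^lB_\beta\big)=l!\,c_j^\nu\,\delta(x_j)B_\beta.$$

Apply $D^\beta$ by Leibniz's formula, using $D^{\beta-\gamma}B_\beta=B_\gamma$, and pair the result with $\pi$. The term $\gamma=0$ contains $\langle\delta(x_j),\pi\rangle$. This is the density of $\bar X_{0,j}$ at $0$, which is $1$.

(iii) We have $D_k(\mathbf 1\{x_j>0\}Q)=\mathbf 1\{x_j>0\}D_kQ+c_{jk}\delta(x_j)Q$. On the hyperplane $x_j=0$, the polynomial $Q$ equals $-\kappa_{j,\beta}$. Pairing with $\pi$ gives (9). ∎

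### B.5 Proof of Thm. 3.4

We first record three facts about a regular model with distinct eigenvalues.

- For each $k$, some $c_{jk}$ is nonzero, by the first part of (R4).
- For each $j$, some $c_{jk}$ is nonzero, since $\nabla x_j\ne0$ and the $v_k$ form a basis.
- Each $b_{e_k}=[\zeta_k-\mathbb E\zeta_k(Z_0)]$ is nonzero. This is the second part of (R4), applied to the real and imaginary parts of $\zeta_k$.

We never need $b_\alpha\ne0$ for $|\alpha|\ge2$. Primes denote objects belonging to $M'$.

**Step 1: the eigenvalues.** By (4), on polynomials of degree at most $N$, the operator $K'$ is similar to $Q\mapsto Q\circ A'$. Triangularizing $A'$ shows that its characteristic polynomial is

$$\chi'_N(s)=\prod_{|\beta|\le N}(s-\lambda'^\beta).$$

This does not require $A'$ to be diagonalizable. The Cayley–Hamilton theorem and Lem. 3.1 give

$$\|\chi_N'(T)\,T^t\,\Pi_jb'\|\le Cr^{(N+1)t}.$$

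In the model $M$, take $g=\mathbf 1\{x_j>0\}$ and $\alpha=e_k$ in (6). Then $[g]=\Pi_jb$ and $a_{e_k}(g)=c_{jk}$. Apply $\chi'_N(T)$ to the vector inside the norm, write $b=b'+(b-b')$, and use $Tb_{e_k}=\lambda_kb_{e_k}$. This yields

$$|\chi'_N(\lambda_k)|\,\|c_{jk}b_{e_k}\|\le C|\lambda_k|^{-t}\big(R^t\|b-b'\|+r^{(N+1)t}\big). \tag{12}$$

Here $b=b'$. Choose $j$ with $c_{jk}\neq0$ and $N$ with $r^{N+1}<|\lambda_k|$, and let $t\to\infty$. We get $\chi_N'(\lambda_k)=0$, so each $\lambda_k$ equals some $\lambda'^\beta$.

Consequently, the image of the homomorphism $\mathbb Z^{m'}\to\mathbb C^\times$, $\beta\mapsto\lambda'^\beta$, contains a free abelian group of rank $m$. If $m'\le m$, its kernel must be trivial. So $M'$ is nonresonant under either hypothesis of the theorem.

We may now exchange the two models. The sets $\{\lambda^\alpha\}$ and $\{\lambda'^\beta\}$ are therefore the same free commutative monoid. Its generators are unique, being its irreducible elements. Hence $m'=m$ and, after relabelling, $\lambda'=\lambda$.

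Call a quantity *known* once it has been shown to agree in the two models. The operators $F_\alpha^{N,t}$ are now known. By (3) and (6), for any polynomial $Q$,

$$[Q]\text{ known}\quad\Longrightarrow\quad a_\alpha(\mathbf 1\{x_j>0\}Q)\,b_\alpha\text{ known, for all }j\text{ and }\alpha. \tag{13}$$

The polynomial $Q$ itself may differ between the two models.

**Step 2: the loadings.** Taking $Q=1$ in (13) shows that $c_{jk}b_{e_k}$ is known. Since $b_{e_k}\ne0$, the zero pattern of $(c_{jk})$ is known. For each $k$, choose $j(k)$ with $c_{j(k)k}\ne0$, and scale $v_k$ in both models so that $c_{j(k)k}=1$. Then $b_{e_k}$ is known, and hence so is every $c_{jk}$.

**Step 3: the recursion.** We prove the following statement by induction on $d$:

$$(\mathrm H_d)\qquad b_\alpha\text{ is known for }|\alpha|\le d,\quad\text{and}\quad\kappa_{j,\gamma}\text{ is known for all }j\text{ and }|\gamma|<d.$$

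Statement $(\mathrm H_0)$ is the hypothesis $b=b'$. Assume $(\mathrm H_d)$. For $l+|\beta|\le d$, repeated use of (7) expresses $x_j^lB_\beta$ in the $B_\alpha$ with $|\alpha|\le d$. The coefficients involve only the $c_{jk}$ and the $\kappa_{j,\gamma}$ with $|\gamma|<d$. So $[x_j^lB_\beta]$ is known.

*The vectors $b_\alpha$ with $|\alpha|=d+1$.* Choose $j$ such that $c_{jk}\neq0$ for some $k$ in the support of $\alpha$. Write $\alpha=\nu+\beta$, where $\nu$ is supported on $\{k:c_{jk}\ne0\}$ and $\beta$ on its complement. Put $l=|\nu|-1\ge0$.

Since $l+|\beta|=d$, we may apply (13) to $Q=x_j^lB_\beta$. By (8), the vector $l!\,c_j^\nu\,b_\alpha$ is known. The scalar $l!\,c_j^\nu$ is known and nonzero, so $b_\alpha$ is known.

*The numbers $\kappa_{j,\beta}$ with $|\beta|=d$.* Let $Q=x_jB_\beta-\kappa_{j,\beta}$. The subtraction removes the only unknown coefficient in (7). So $Q$ is a known combination of the $B_\alpha$ with $|\alpha|\le d+1$, and by (5) so is $D_kQ$. Thus $[Q]$ and $[D_kQ]$ are known. By (3), so is $\mathbb E[S_{0,j}D_kQ(Z_0)]$.

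Choose $k$ with $c_{jk}\ne0$. Since $b_{e_k}$ is known and nonzero, (13) shows that $a_{e_k}(\mathbf 1\{x_j>0\}Q)$ is known. Equation (9) now determines $\kappa_{j,\beta}$. This proves $(\mathrm H_{d+1})$.

**Step 4: the law.** For $t_1\le\dots\le t_d$, the Markov property shows that $\mathbb E[\bar X_{t_1,j_1}\cdots\bar X_{t_d,j_d}]$ is the expectation under $\pi$ of

$$x_{j_1}K^{t_2-t_1}\big(x_{j_2}\cdots K^{t_d-t_{d-1}}x_{j_d}\big).$$

By (5) and (7), this expectation is a fixed polynomial in finitely many of the $\lambda_k$, $c_{jk}$ and $\kappa_{j,\gamma}$. So all mixed moments are known.

Finally, $|Z_0|\le C\sum_ir^i|\xi_{-i}|$ has an exponential moment, by (R2) and Jensen's inequality. The finite-dimensional laws of $\bar X$ are therefore determined by their moments. ∎

### B.6 Continuity and Sampling Error

**Lemma B.2.** *Let $\mathcal K$ be a compact class.*

*(a) The finite-dimensional laws of $X$ are continuous on $\mathcal K$ in total variation. The mixed moments, the numbers $\pi_j(h_j)$ and the vector $b$ are also continuous.*

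*(b) Every CI hypothesis defines a closed subset of $\mathcal K$.*

*(c) There is a constant $C_0$ with $\sup_{\mathcal K}\mathbb E\|\hat b-b\|\le C_0n^{-1/2}$ for all $n$.*

*Proof.* (a) The characteristic function of $Z_0$ at $y$ is an infinite product. Its $i$-th factor is continuous in the model and is uniformly $1+O(r^i|y|)$, so the product is continuous. The stationary densities form a bounded, hence relatively compact, subset of the Schwartz space. They are therefore continuous in that space, which gives the continuity of $\pi_j(h_j)$.

The vector $(X_{1-q},\dots,X_L)$ is an invertible linear image of $(Z_0,\eta_1,\dots,\eta_L)$, with a continuously varying matrix. So its density is continuous in $L^1$. Uniform integrability gives the continuity of moments. Dominated convergence over words gives that of $b$.

(b) CI is preserved under limits in total variation (Lauritzen, 2024). Here this can be seen directly. Pass to a subsequence along which the joint and marginal densities converge almost everywhere, and take limits in $f_{IJV}f_V=f_{IV}f_{JV}$.

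(c) Let $Z_0^*$ be an independent copy of $Z_0$, and put $Z_t^*=Z_t+A^t(Z_0^*-Z_0)$ for $t\ge1$. This process has the law of $(Z_t)_{t\ge1}$ and is independent of $(Z_t)_{t\le0}$. The marginal densities are uniformly bounded, so its bits satisfy

$$\mathbb P(S_t^*\ne S_t)\le\sum_j\mathbb P(|X_{t,j}-h_j|\le r^{t/2})+\mathbb P(Cr^t|Z_0^*-Z_0|>r^{t/2})\le Cr^{t/2}.$$

Summing over $t\ge s$ shows that bit events separated by $s$ steps have covariance at most $Cr^{s/2}$ in absolute value. For a word of length $L$, it follows that $\hat b(w)$ has variance at most $(2L+C)/n$. Its bias is at most $L/n$. There are $2^{pL}$ such words, so

$$\mathbb E\|\hat b-b\|\le\sum_{L\ge1}2^{-L}\Big(\frac Ln+\sqrt{\frac{2L+C}n}\Big)\le \frac{C_0}{\sqrt n}.\qquad∎$$

### B.7 Proof of Thm. 3.5

**Reduction.** By Lem. B.2(a), normalization is a continuous map on $\mathcal K$, and its image is again a compact class. It leaves $b$ unchanged. A normalized VAR model is determined by the law of its process, by least squares regression.

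Let $M_*$ be the limit of $M_i$. Every limit point of $M_i'$ has the same $b$ as $M_*$. By Thm. 3.4 it has the same normalization. After normalizing, we may therefore assume that both sequences converge to $M_*$.

We drop the index $i$ and write $u\approx u'$ if $\|u-u'\|=O(\Delta^{1-\epsilon})$ along the sequence, for every $\epsilon\in(0,1)$. This relation is preserved by sums, by products of bounded quantities, and by division by scalars bounded away from zero.

Label the eigenvalues so that they converge to those of $M_*$. Choose $j(k)$ for $M_*$ as in Step 2 of App. B.5, and scale the eigenvectors so that $c_{j(k)k}=c'_{j(k)k}=1$. The eigenvectors, the Appell polynomials and the vectors $b_\alpha$ then converge. In particular, $\|b_{e_k}\|$ stays bounded away from zero.

For each fixed $N$, the denominators in $F_\alpha^{N,t}$ are eventually bounded away from zero in both models. So (6) and (12) hold with uniform constants, even if the models in the sequences are resonant.

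We use the following inequality. For $R_1>1$, $0<\rho<1/R_1$ and $0\le D\le1$,

$$\inf_{t\in\mathbb N_0}\,(R_1^tD+\rho^t)\le(R_1+1)\,D^{\,1-\log R_1/\log(1/\rho)}. \tag{14}$$

For $D>0$, take $t=\lceil\log D/\log\rho\rceil$. For $D=0$, let $t\to\infty$.

**Eigenvalues.** Every factor of $\chi'_N(\lambda_k)$ other than $\lambda_k-\lambda_k'$ has a nonzero limit. Thus (12) gives

$$|\lambda_k-\lambda'_k|\le C(R_1^t\Delta+\rho^t),\qquad R_1=\frac{2R}{|\lambda_{*k}|},\quad\rho=\frac{2r^{N+1}}{|\lambda_{*k}|}.$$

Here $R_1$ does not depend on $N$, while $\rho\to0$ as $N\to\infty$. By (14), $\lambda\approx\lambda'$.

**Bridge equations.** Let $Q$ and $Q'$ have bounded degrees and coefficients, and suppose $[Q]\approx[Q']'$. Put $g=\mathbf 1\{x_j>0\}Q$ and $g'=\mathbf 1\{x_j'>0\}Q'$. Set

$$R_1=\frac{4R}{|\lambda_*^\alpha|},\qquad\rho=\frac{2r^{N+1}}{|\lambda_*^\alpha|}.$$

On a small ball around $\lambda_*$, the operator $F_\alpha^{N,t}$ and its derivatives in $\lambda$ have norm at most $CR_1^t$. Applying (6) in both models gives

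$$\|a_\alpha(g)b_\alpha-a'_\alpha(g')b'_\alpha\|\le CR_1^t\big(\|[Q]-[Q']'\|+|\lambda-\lambda'|\big)+C\rho^t.$$

Again $R_1$ does not depend on $N$. So (14) yields the stable form of (13):

$$[Q]\approx[Q']'\quad\Longrightarrow\quad a_\alpha(g)b_\alpha\approx a_\alpha'(g')b_\alpha'. \tag{15}$$

**Part (a).** Taking $Q=Q'=1$ gives $c_{jk}b_{e_k}\approx c'_{jk}b'_{e_k}$. The case $j=j(k)$ gives $b_{e_k}\approx b'_{e_k}$, and then $c_{jk}\approx c_{jk}'$ for all $j$.

The eigenvectors of the normalized companion matrix are $(c_{\cdot k},\lambda_k^{-1}c_{\cdot k},\dots,\lambda_k^{1-q}c_{\cdot k})$, and they converge to a basis. Near the limit, the matrix is thus a smooth function of $(\lambda,c)$. Hence $A\approx A'$.

**Part (b).** Normalization only rescales the coordinates of the eigenvectors. So, under the hypothesis of (b), the loadings $c_{jk}$ of $M$ have the same zero pattern as those of $M_*$. We repeat the induction of App. B.5 with $\approx$ in place of equality, choosing all indices and splittings from this zero pattern.

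Assume $b_\alpha\approx b'_\alpha$ for $|\alpha|\le d$ and $\kappa_{j,\gamma}\approx\kappa'_{j,\gamma}$ for $|\gamma|<d$. By (7), $[x_j^lB_\beta]\approx[x_j'^{\,l}B'_\beta]'$ whenever $l+|\beta|\le d$.

Let $|\alpha|=d+1$, split as $\alpha=\nu+\beta$. In $M$, the coefficient (8) equals $l!\,c_j^\nu$, which has a nonzero limit. In $M'$, each term with $\gamma\ne0$ contains a factor $c'_{jk}\approx c_{jk}=0$. Its other factors are bounded, by Lem. B.1. So the coefficient in $M'$ is $\approx l!\,c_j^\nu$. Now (15) gives $b_\alpha\approx b'_\alpha$.

Let $|\beta|=d$ and $Q=x_jB_\beta-\kappa_{j,\beta}$, and define $Q'$ likewise. By (5) and (7), $[Q]\approx[Q']'$ and $[D_kQ]\approx[D_k'Q']'$. By (15) and the lower bound on $\|b_{e_k}\|$, the left sides of (9) in the two models are $\approx$. Choosing $k$ with $c_{jk}$ nonzero in the limit gives $\kappa_{j,\beta}\approx\kappa'_{j,\beta}$.

This completes the induction. Each mixed moment is a polynomial in finitely many of the $\lambda_k$, $c_{jk}$ and $\kappa_{j,\gamma}$, which proves (b). ∎

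### B.8 Proof of Thm. 3.6

Let $d(M)=\min_{M'\in\mathcal K_0}\|b(M)-b(M')\|$. The triangle inequality gives

$$|\mathcal T_n-\sqrt n\,d(M)|\le\sqrt n\,\|\hat b-b(M)\|.$$

The right side has expectation at most $C_0$. Part 1 follows from Markov's inequality. The same bound shows that the power tends to one along any sequence with $\sqrt n\,d(M_n)\to\infty$.

For part 2, Thm. 3.4 shows that $b(M)$ lies outside the compact set $b(\mathcal K_0)$. Thus $d(M)>0$.

For part 3, we claim that

$$|\theta(M)-\theta(M')|\le C\|b(M)-b(M')\|^{1-\epsilon}\qquad\text{for all }M\in\mathcal K_A,\ M'\in\mathcal K. \tag{16}$$

Otherwise there are sequences with $|\theta(M_i)-\theta(M_i')|>i\,\Delta_i^{1-\epsilon}$. Since $\theta$ is bounded, $\Delta_i\to0$. Along a subsequence, $M_i$ converges in the compact set $\mathcal K_A$. As $\theta$ is Lipschitz on the compact range of the relevant moments, this contradicts Thm. 3.5(b).

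By the definition of $\hat M$, we have $\|b(\hat M)-b(M)\|\le2\|\hat b-b(M)\|$. Then (16), Jensen's inequality and Lem. B.2(c) give

$$\mathbb E|\theta(\hat M)-\theta(M)|\le Cn^{-(1-\epsilon)/2}\le Cn^{-1/2+\epsilon}.$$

For the alternatives in part 3, (16) gives $d(M)\ge c\,n^{-(1/2-\epsilon)/(1-\epsilon)}$ with $c>0$. Since $(1/2-\epsilon)/(1-\epsilon)<1/2$, we get $\sqrt n\,d(M)\to\infty$ uniformly.

For part 4, suppose $d(M_n)=O(n^{-1/2})$ along a subsequence, and let $M_n'\in\mathcal K_0$ attain the minimum. The normalizing scales are bounded above and below. So Thm. 3.5(a) gives $|(A_s)_{jk}|=O(n^{-(1-\epsilon)/2})$ for $M_n$. This contradicts the assumed lower bound. ∎

### B.9 Proof of Cor. 4.1

The reduced form of (10) has $A_s=(I-\Gamma_0)^{-1}\Gamma_s$ and $\eta_t=(I-\Gamma_0)^{-1}U_t$. It is regular by Lem. 2.3(a). Since $\Gamma_0$ is nilpotent, the $A_s$ are polynomials in the structural coefficients. The argument for Lem. 2.3(b), with $\Gamma_0=0$ in the example, gives nonresonance for almost all coefficients.

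By Thm. 3.4, any competing model has the same normalized process. Normalization conjugates each $\Gamma_s$ by a positive diagonal matrix, which preserves supports and signs. The normalized law determines the normalized $A_s$ and the normalized innovation law.

We now use the identifiability theorem of Shimizu et al. (2006), which rests on Comon (1994). Suppose $\eta=(I-\Gamma_0)^{-1}U$, where $\Gamma_0$ is acyclic and $U$ has independent non-Gaussian coordinates with finite nonzero variances. Then the law of $\eta$ determines $\Gamma_0$. Finally, $\Gamma_s=(I-\Gamma_0)A_s$. ∎

## C Related Work

**Independent samples.** Fan et al. (2017) estimate latent Gaussian graphical models from binary and mixed data. Sun et al. (2025a,b) provide CI tests in the latent Gaussian model. Grønneberg et al. (2020) show that, without a distributional assumption, binary data identify latent correlations only partially. Thm. 2.4 is a simple analogue for CI in linear models. Zeng et al. (2026) orient a continuous–ordinal pair without Gaussianity, assuming a non-injective mechanism and small noise. Their guarantees do not cover two ordinal variables.

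**Discretized time series.** The closest results recover latent autocorrelations or autoregressive coefficients under a Gaussian model (Van Vleck and Middleton, 1966; Kedem, 1980; Cros et al., 2020; Jia et al., 2023; Düker et al., 2023). The arcsine law extends to elliptical laws (McGraw and Wagner, 1968). Unknown noise laws can be identified from binary outputs when a continuous regressor or a designed input is available (Manski, 1988; Wang et al., 2006). Here nothing but the bits is observed. To our knowledge, neither identification of the innovation law nor a nearly parametric rate was previously known in this setting.

**Tools.** Appell polynomials, and expansions in derivatives of the marginal density, are established tools for non-Gaussian linear processes (Avram and Taqqu, 1987; Ho and Hsing, 1996). Lem. 3.1 is in that spirit, and the eigenrelation in (5) is the familiar analogue of Mehler's formula. The operations on words follow the viewpoint of observable operator models (Jaeger, 2000). The filter in Lem. 3.2 is Richardson extrapolation, and $\hat M$ is a minimum distance estimator (Wolfowitz, 1957). That serial dependence can restore nonparametric identifiability is known for hidden Markov models (Gassiat and Rousseau, 2016). The new ingredients here are the recursion built on (8) and (9) and its stability.

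## D Limitations

The results concern serially dependent data with linear latent dynamics and light tails. They do not remove the Gaussian assumption for independent samples, which Thm. 2.4 rules out. They also exclude a singular transition matrix, and hence white measurement noise added before thresholding.

Nonresonance is generic, but it excludes cases such as $A=\lambda I$ with $m\ge2$. We do not know whether identifiability can fail for an invertible resonant matrix. We also do not know whether the loss $n^\epsilon$ can be removed.

The constants depend on the dimension, on the eigenvalue gaps and on $\epsilon$, and they may be large. The test is conservative and requires optimization over a nonparametric class. We make no claim of computational efficiency and report no experiments.
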